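# Online Convex-Concave Optimization under Pointwise Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for time-varying games charge the players, in every round, for the largest change of the payoff function anywhere in its domain. This paper moves the maximum outside the sum over time. Let $W$ be the largest cumulative squared change, or prediction error, at a single strategy pair. We develop two algorithms based on mirror descent with hysteresis. In $N\times N$ zero-sum games, the first has generalized duality gap $O\big((1+P)\sqrt{1+W}\log(NT)\big)$ against every competitor sequence of path length $P$, without knowing $P$ or $W$. In $d$-dimensional convex-concave games it attains the minimax rate $\widetilde\Theta(d\sqrt W)$ against fixed competitors. The second algorithm is uncoupled and gives each of $n$ players in a general-sum game regret $O\big(n\log N\sqrt{(1+W)\log T}\big)$, which is optimal for two players. If every payoff entry is monotone in time, for example, the bounds against fixed competitors are polylogarithmic, where earlier bounds are polynomial.

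## 1 Introduction

In Online Convex-Concave Optimization (OCCO; Meng and Liu, 2023), two players face a sequence of zero-sum games on compact convex sets $X$ and $Y$. In round $t$,

- the players receive a predictor $h_t$ of the payoff and choose $(x_t,y_t)\in X\times Y$;
- the environment reveals the payoff $f_t$, which is convex in $x$ and concave in $y$.

Performance against a competitor sequence $(u_t,v_t)$ is measured by the generalized duality gap

$$\text{Dual-Gap}=\sum_{t=1}^T\big(f_t(x_t,v_t)-f_t(u_t,y_t)\big).$$

Let $P_T=\sum_{t\ge2}(\|u_t-u_{t-1}\|+\|v_t-v_{t-1}\|)$ and $\rho_t=\sup_{x,y}|f_t(x,y)-h_t(x,y)|$. Given $P\ge P_T$, the optimistic implicit algorithm of Meng and Liu attains

$$\text{Dual-Gap}=O\Big(1+\min\Big\{\sum_{t}\rho_t,\ \sqrt{(1+P)T}\Big\}\Big).\tag{1}$$

Meng, Lei and Liu (2025) removed the need for $P$ at a logarithmic cost. The choice $h_t=f_{t-1}$ turns prediction error into temporal variation.

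The sum $\sum_t\rho_t$ is small only if, in most rounds, the whole game is predicted well at once. Suppose that in each round one untouched entry of a large payoff matrix moves from $0$ to $\pm1$ and stays there. The environment can force $\rho_t\ge1$ in every round, whatever the predictor, although no entry changes twice. A measure that recognizes such a sequence as easy is the *pointwise variation* on an interval $I$,

$$W_I=\sup_{x\in X,\,y\in Y}\ \sum_{t\in I}\big(f_t(x,y)-h_t(x,y)\big)^2,\qquad W_T=W_{\{1,\dots,T\}}.$$

Always $W_T\le\sum_t\rho_t^2$. If $h_t=f_{t-1}$ and each matrix entry is a monotone sequence in $[-1,1]$, then $W_T\le4$.

With one player and $N$ actions, regret $\widetilde O(\sqrt{1+W_T})$ is known (Steinhardt and Liang, 2014; Chen, Luo and Wei, 2021). That result does not carry over to games. Whenever the opponent moves to new columns, the environment has fresh entries to perturb, and the direct argument gives only $\widetilde O(\sqrt{1+NW_T})$. Meng and Liu ask how far OCCO inherits the guarantees of Online Convex Optimization (OCO). We give the following answer:

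> *Pointwise variation controls the duality gap. Compared with OCO, the dependence on the dimension is squared, and this is unavoidable.*

Our results are as follows.

- In $N\times N$ zero-sum games, one algorithm guarantees
$$\text{Dual-Gap}=O\big((1+P_T)\sqrt{1+W_T}\,\log(NT)\big)$$
for all competitor sequences. It also retains (1) up to a logarithmic factor (Theorem 2).
- In dimension $d$, the minimax Dual-Gap against fixed competitors is $\widetilde\Theta(d\sqrt{W_T})$ for $W_T\ge1$ and long enough horizons (Corollary 3 and Theorem 5). The corresponding bound in OCO is $\widetilde O(d+\sqrt{dW_T})$.
- In $n$-player general-sum games, players who see only their own loss vectors can each have regret $O\big(n\log N\sqrt{(1+W_T)\log T}\big)$. For $n=2$ this is optimal jointly in $N$, $W_T$ and $T$ (Theorems 4 and 6).
- The first bound cannot be obtained by adding two dynamic regret bounds of the same form. Even when $W_T=O(1)$, such individual bounds must carry a factor $T^{1/3}$ (Theorem 7).

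The proofs control the *footprint* $\operatorname{Foot}(\mu)=\sum_z\max_t\mu_t(z)$ of a sequence of distributions. For any errors $\Delta_t$, even ones chosen after seeing $\mu_t$,

$$\sum_t\sum_z\mu_t(z)\Delta_t(z)^2\le\operatorname{Foot}(\mu)\cdot\max_z\sum_t\Delta_t(z)^2.\tag{2}$$

We add hysteresis to mirror descent so that every increase of the footprint produces a proportional amount of negative regret.

## 2 Related Work

This section reviews two lines of work and credits the ingredients we take from them.

### 2.1 Time-Varying Games

Cardoso, Wang and Xu (2018) introduced the online saddle point problem. For zero-sum matrix games, Zhang et al. (2022) bound individual regret by $\widetilde O\big(\sqrt{1+\sum_t\|A_t-A_{t-1}\|_\infty^2+Q}\big)$, where $Q$ is a further measure of non-stationarity. Anagnostides et al. (2023) use similar measures. These bounds, like (1) and its extension by Meng, Lei and Liu (2025), take a norm of the whole change in each round and then sum.

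In fixed games, fast rates come from optimism (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015). Regret independent of $T$ is now known for general-sum games (Liu, Farina and Ozdaglar, 2026; Soleymani and Piliouras, 2026).

To our knowledge, this paper gives the first bounds for games that depend on pointwise variation and only logarithmically on the number of actions. The joint step of our first algorithm is taken from Meng and Liu (2023).

### 2.2 Adaptive Expert Algorithms

Bounds involving the variation of a single expert appear in Hazan and Kale (2010), Steinhardt and Liang (2014), and Chen, Luo and Wei (2021). We use the weighted entropy of Bubeck et al. (2017), the multi-rate prior of Chen, Luo and Wei, and the truncated simplex of Herbster and Warmuth (2001). Deliberately creating negative regret is an idea used by Agarwal et al. (2017). Slowing down a player whose regret is very negative is due to Soleymani, Piliouras and Farina (2025).

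The footprint appears in Zhang et al. (2024), who bound it for Hedge against approximate best responses in multi-distribution learning. Blum and Shao (2020) study the related goal of matching the worst expert on a secondary loss.

This paper controls the footprint on arbitrary loss sequences. The envelope we use for this is a multiplicative form of the classical play operator (Krasnosel'skii and Pokrovskii, 1989).

## 3 Preliminaries

We write $a{:}b=\{a,\dots,b\}$ and $(\cdot)_+=\max(\cdot,0)$. Inequalities, squares and positive parts of vectors are taken coordinatewise. Throughout, $N,T\ge2$. The symbols $O$ and $\Omega$ hide only absolute constants, and a tilde also hides logarithms.

In a *matrix game*, $X$ and $Y$ are the simplex $\triangle_N$ with the $\ell_1$ norm, $f_t(x,y)=x^\top A_ty$ and $h_t(x,y)=x^\top H_ty$. Rectangular games are made square by duplicating actions. By convexity,

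$$W_I=\max_{i,j}\sum_{t\in I}(A_t-H_t)_{ij}^2.$$

A *partition* $\mathcal I$ always means a partition of $1{:}T$ into intervals. A sequence is *constant on $\mathcal I$* if it is constant on each of them.

Given learning rates $\eta_a>0$, let

$$B(p,q)=\sum_a\frac1{\eta_a}\Big(p_a\ln\frac{p_a}{q_a}-p_a+q_a\Big).$$

Let $g$ be convex and differentiable, and suppose a positive vector $p^+$ minimizes $g+B(\cdot,q)$ over a convex set. Every $w$ in that set satisfies the three-point inequality (Chen and Teboulle, 1993)

$$\langle\nabla g(p^+),p^+-w\rangle\le B(w,q)-B(w,p^+)-B(p^+,q).\tag{3}$$

We also use Khintchine's inequality $\mathbb E|\sigma_1+\dots+\sigma_L|\ge\sqrt{L/2}$ for independent uniform signs.

## 4 Main Results

We make one assumption.

**Assumption 1.** All payoffs and predictors take values in $[-1,1]$.

Gradients need not be bounded, and predictors need not be convex-concave. The environment may choose $f_t$ after seeing $(x_t,y_t)$.

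Sections 4.1 and 4.2 present the two algorithms, and Section 4.3 the lower bounds. All proofs are in Section 4.4.

### 4.1 Hysteretic Implicit Online Mirror Descent-Ascent

We first describe the update of one player. Fix a finite set $\mathcal A$ of experts, rates $\eta_a\in(0,1/4]$, a floor $\alpha\ge0$ and a band width $\kappa\in(0,1]$. Let $\mathcal D$ be the set of distributions on $\mathcal A$ with all coordinates at least $\alpha$, and let $\widetilde p_1\in\mathcal D$ be positive.

Besides its weights, the player keeps an *envelope* $c_t$, starting from $c_1=\widetilde p_1$. Let $\Pi_r(c)$ be the point of $[r,(1+\kappa)r]$ nearest to $c$, and define

$$\Phi_t(p)=\sum_a\frac1{\eta_a}\int_{c_{t,a}}^{p_a}\ln\frac{\Pi_r(c_{t,a})}{c_{t,a}}\,dr.$$

The integrand is continuous and nondecreasing in $r>0$, so $\Phi_t$ is convex. Given a hint $m_t\in[-1,1]^{\mathcal A}$, and later a loss $\ell_t\in[-1,1]^{\mathcal A}$ and a *fee* vector $b_t\ge0$, the update is

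$$p_t=\arg\min_{p\in\mathcal D}\ \langle m_t,p\rangle+B(p,\widetilde p_t),\tag{4a}$$

$$\widetilde p_{t+1}=\arg\min_{p\in\mathcal D}\ \langle\ell_t+b_t,p\rangle+\Phi_t(p)+B(p,\widetilde p_t),\tag{4b}$$

$$c_{t+1,a}=\Pi_{\widetilde p_{t+1,a}}(c_{t,a}).\tag{4c}$$

The term $\Phi_t$ charges an expert when its envelope rises and refunds it when the envelope falls. For a fixed expert these amounts telescope. The player, however, is charged while its weight equals the envelope, and refunded while its weight is smaller by the factor $1+\kappa$. It therefore makes a net payment for every rise. Its regret including these payments is small, so its true regret is lower by the amount paid.

To state this, put $\delta_t=(c_{t+1}-c_t)_+$ and define the total error, payment and movement:

$$E=2\sum_{t,a}\eta_ap_{t,a}(\ell_{t,a}-m_{t,a})^2,\qquad F=\sum_t\langle b_t,\widetilde p_{t+1}\rangle+\frac\kappa2\sum_{t,a}\frac{\delta_{t,a}}{\eta_a},$$

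$$M=\frac12\sum_t\big[B(\widetilde p_{t+1},p_t)+B(p_t,\widetilde p_t)\big].$$

**Lemma 1 (Regret with hysteresis).** *Update (4) has the following properties.*

*(a) For all $t$ and $a$, we have $\widetilde p_t\le c_t\le(1+\kappa)\widetilde p_t$, $c_t\le1$, and*

$$p_{t,a}\le e^{2\eta_a}\widetilde p_{t,a},\qquad \widetilde p_{t,a}\le e^{(2+b_{t,a})\eta_a}\widetilde p_{t+1,a}.$$

*(b) If $w_t\in\mathcal D$ equals $w_I$ on each interval $I$ of a partition $\mathcal I$, then*

$$\sum_t\langle\ell_t,p_t-w_t\rangle\le2\sum_a\frac{\widetilde p_{1,a}}{\eta_a}+2\sum_{I\in\mathcal I}\sum_a\frac{w_{I,a}}{\eta_a}\ln\frac1{\widetilde p_{\min I,a}}+\sum_t\langle b_t,w_t\rangle+E-F-M.$$

We now couple two such players in a matrix game. Let $K$ be the least integer with $4^K>4T$, and let $\gamma_k=2^{-k-4}$. Each player has the experts $\mathcal A=(1{:}N\times0{:}K)\cup\{\star\}$.

The *ordinary* expert $(i,k)$ recommends action $i$ and has rate $\gamma_k$. The expert $\star$ has rate $\gamma_0$ and recommends a mixed action $\xi\in\triangle_N$ chosen anew in each round. Weights $p$ thus induce the strategy $\pi(p,\xi)=\sum_{i,k}p_{(i,k)}e_i+p_\star\xi$.

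For each $k$, a *clock* divides time into blocks. Clock $k$ ticks, and closes its current block $J$, in the first round in which $W_J\ge4^k$.

**Algorithm 1 (HysIOMDA).** Set $\kappa=1$ and $\alpha=1/(32|\mathcal A|T^2)$. Let $\widetilde p_1=\widetilde q_1$ give mass $4^{-k}/(2N)$ to $(i,k)$ and the remaining mass to $\star$. In round $t$:

1. Receive $H_t$. Over $p,q\in\mathcal D$ and $\xi,\zeta\in\triangle_N$, compute a saddle point $(p_t,\xi_t;q_t,\zeta_t)$ of
$$\pi(p,\xi)^\top H_t\,\pi(q,\zeta)+B(p,\widetilde p_t)-B(q,\widetilde q_t).$$
2. Play $x_t=\pi(p_t,\xi_t)$ and $y_t=\pi(q_t,\zeta_t)$. Observe $A_t$ and advance the clocks.
3. Set $b_{t,\star}=\rho_t$. Set $b_{t,(i,k)}=1/\gamma_k$ if clock $k$ ticks in this round, and $0$ otherwise.
4. Apply (4b) and (4c) to both players. A row expert recommending $u$ has loss $u^\top A_ty_t$. A column expert recommending $v$ has loss $-x_t^\top A_tv$.

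**Theorem 2 (Dual-Gap bound for HysIOMDA).** *For every partition $\mathcal I$ and every competitor sequence constant on $\mathcal I$,*

$$\text{Dual-Gap}\le O(\log(NT))\sum_{I\in\mathcal I}\sqrt{1+W_I}.\tag{5}$$

*Moreover, for every competitor sequence,*

$$\text{Dual-Gap}\le O(\log(NT))\min\Big\{(1+P_T)\sqrt{1+W_T},\ \ 1+P_T+\sqrt{(1+P_T)\textstyle\sum_t\rho_t^2},\ \ 1+\textstyle\sum_t\rho_t\Big\}.\tag{6}$$

**Corollary 3 (Convex-concave games).** *Let $X,Y\subset\mathbb R^d$ be compact and convex. There is an algorithm such that, for every partition $\mathcal I$ and every competitor sequence constant on $\mathcal I$,*

$$\text{Dual-Gap}\le O(d\log(dT))\sum_{I\in\mathcal I}\sqrt{1+W_I}.$$

**Remark 1.** The algorithm needs only $N$ and $T$ and never observes the competitors. Since $P_T\le4T$, the last two terms of (6) recover (1) for matrix games up to a logarithmic factor.

**Remark 2.** Pointwise variation allows predictors to be learned entry by entry. Given candidates $H^1_t,\dots,H^J_t$, run exponential weights with the squared loss separately on each entry. This loss is $1/8$-exp-concave on $[-1,1]$, so the combined predictor satisfies (Cesa-Bianchi and Lugosi, 2006, Section 3.3)

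$$W_T\le\max_{i,j}\ \min_{k}\sum_t(A_t-H^k_t)_{ij}^2+8\ln J.$$

Each entry may have its own best candidate, and no candidate has to predict the whole game.

### 4.2 Uncoupled Hysteretic Mirror Descent

Now let $n$ players each have at most $N$ actions. Player $i$ has loss $A^i_t(\mathbf a)\in[-1,1]$ at the action profile $\mathbf a$. It plays $p^i_t$ and observes only its expected loss vector $\ell^i_t=A^i_t(\cdot,p_t^{-i})$. Its regret and pointwise variation are

$$\operatorname{Reg}^i_T=\max_a\sum_{t=1}^T\big(\langle\ell_t^i,p_t^i\rangle-\ell^i_{t,a}\big),\qquad W_T^i=\max_{\mathbf a}\sum_{t=2}^T\big(A_t^i(\mathbf a)-A_{t-1}^i(\mathbf a)\big)^2.$$

Here one player's negative regret cannot offset another's errors, so the footprint must be bounded outright. A player who has moved far is ahead of every fixed action, and can spend that lead on a restart with half the learning rate.

**Algorithm 2.** Let $\Lambda=1+\ln N$. For phases $k=0,1,\dots$:

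1. Restart (4) from uniform weights, with $\kappa=1/n$, $\alpha=0$, no fees, and the common rate $\theta_k=2^{-k}/(4n)$.
2. Use the hints $m_t=\ell_{t-1}$, where $\ell_0=0$.
3. End the phase after the first round in which $\theta_kE\ge\Lambda$ or $\theta_k(F+M)\ge12\Lambda$. Here $E$, $F$ and $M$ are summed over the current phase.

**Theorem 4 (Individual regret).** *The following hold for every $T$.*

*(a) On every loss sequence, Algorithm 2 has footprint $O(n\log N\log T)$ and regret*

$$O\big(n\log N+\sqrt{V\log N}\big),\qquad V=\sum_{t=1}^T\langle p_t,(\ell_t-\ell_{t-1})^2\rangle.$$

*(b) If all players use Algorithm 2, then for every $i$,*

$$\operatorname{Reg}^i_T=O\Big(n\log N\sqrt{(1+W^i_T)\log T}\Big).$$

**Remark 3.** The bound for player $i$ involves only its own payoffs. Those of the other players may change arbitrarily. If the others abandon the algorithm, part (a) still gives regret $O(n\log N+\sqrt{T\log N})$.

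### 4.3 Lower Bounds

In this subsection, algorithms are deterministic. As above, they play mixed strategies in finite games.

**Theorem 5 (Dual-Gap).** *Let $d,W,S$ be positive integers with $S\le2^d$, let $T\ge32Sd^3W$, and let $X=Y=[0,1]^{2d}$. For every algorithm there are convex-concave payoffs and predictors with $W_T\le W$, and a competitor sequence constant on $S$ intervals, such that*

$$\text{Dual-Gap}\ge\tfrac12\,S\,d\sqrt W.$$

*The same holds for matrix games with $N=4^d$.*

Thus Corollary 3 is tight up to its logarithm. The bound (5) and the first term of (6) are tight up to a constant when, in addition, $T$ is polynomial in $N$. In contrast, the expert bound of Chen, Luo and Wei (2021), applied to the net in the proof of Corollary 3, gives static regret $\widetilde O(d+\sqrt{dW_T})$ in OCO.

Call a rule *uncoupled* if its strategy is a function of its own past loss vectors.

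**Theorem 6 (Uncoupled regret).** *Let $T$ exceed an absolute constant, and let $d,W\le T^{1/4}$ be positive integers. For any two uncoupled rules there is a sequence of two-player games with at most $N=2^d\ln T$ actions per player and $W^1_T,W^2_T\le4W$, in which some player has regret $\Omega(d\sqrt{W\log T})$.*

For $2^d\ge\ln T$ this is $\Omega(\log N\sqrt{W\log T})$, matching Theorem 4. With $W=1$, every entry in the construction changes at most twice. So the horizon-free $O(\log N)$ regret available in fixed two-player games does not survive two changes per entry.

**Theorem 7 (Individual dynamic regret).** *Consider zero-sum $2\times\lfloor T^{2/3}\rfloor$ games in which every entry changes at most four times, with $H_t=A_{t-1}$. Suppose an algorithm controls both players, observes each $A_t$, and guarantees to each player regret at most $RS$ against every action sequence constant on $S$ intervals, for all $S$. Then $R=\Omega(T^{1/3})$.*

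On the same games, Theorem 2 bounds the sum of the two regrets by $O(S\log T)$.

### 4.4 Analysis

This subsection proves the results in the order stated.

**Proof of Lemma 1.** The minimizers in (4) are positive, because the partial derivatives of both objectives tend to $-\infty$ at zero. Put $\tau_t=\nabla\Phi_t(\widetilde p_{t+1})$, so that

$$\tau_{t,a}=\eta_a^{-1}\ln(c_{t+1,a}/c_{t,a}).$$

(a) The band condition holds by (4c). An envelope coordinate can rise only to $\widetilde p_{t+1,a}$ and fall only to $(1+\kappa)\widetilde p_{t+1,a}$. Hence $c_t\le1$. It also follows that $\tau_{t,a}\ge0$ if $\widetilde p_{t+1,a}\ge\widetilde p_{t,a}$, and $\tau_{t,a}\le0$ if $\widetilde p_{t+1,a}\le\widetilde p_{t,a}$.

Suppose $p_{t,a}>\widetilde p_{t,a}$. Then $p_{t,a'}<\widetilde p_{t,a'}$ for some $a'$, and moving mass from $a$ to $a'$ is feasible. Optimality in (4a) gives

$$m_{t,a}+\eta_a^{-1}\ln(p_{t,a}/\widetilde p_{t,a})\le m_{t,a'}\le1.$$

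Similarly, suppose $\widetilde p_{t+1,a}<\widetilde p_{t,a}$. Some weight $a'$ has increased, and moving mass from $a'$ to $a$ is feasible. Optimality in (4b), with $\tau_{t,a}\le0\le\tau_{t,a'}$, gives

$$\ell_{t,a}+b_{t,a}+\eta_a^{-1}\ln(\widetilde p_{t+1,a}/\widetilde p_{t,a})\ge\ell_{t,a'}+b_{t,a'}\ge-1.$$

These two inequalities prove (a).

(b) Apply (3) to (4b) with the point $w_t$, and to (4a) with the point $\widetilde p_{t+1}$. Writing $\varepsilon_t=\ell_t-m_t$ and adding,

$$\begin{aligned}\langle\ell_t,p_t-w_t\rangle\le{}&B(w_t,\widetilde p_t)-B(w_t,\widetilde p_{t+1})+\langle b_t+\tau_t,w_t-\widetilde p_{t+1}\rangle\\&+\langle\varepsilon_t,p_t-\widetilde p_{t+1}\rangle-B(\widetilde p_{t+1},p_t)-B(p_t,\widetilde p_t).\end{aligned}\tag{7}$$

Since $|2\eta_a\varepsilon_{t,a}|\le1$, maximizing over each coordinate of $\widetilde p_{t+1}$ shows that

$$\langle\varepsilon_t,p_t-\widetilde p_{t+1}\rangle-\tfrac12B(\widetilde p_{t+1},p_t)\le\sum_a\frac{p_{t,a}}{2\eta_a}\big(e^{-2\eta_a\varepsilon_{t,a}}-1+2\eta_a\varepsilon_{t,a}\big)\le2\sum_a\eta_ap_{t,a}\varepsilon_{t,a}^2.$$

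So the second line of (7) sums to at most $E-M$.

On an interval $I=r{:}s$, the terms $B(w_t,\widetilde p_t)-B(w_t,\widetilde p_{t+1})+\langle\tau_t,w_t\rangle$ sum to

$$\sum_a\frac{w_{I,a}}{\eta_a}\Big(\ln\frac{\widetilde p_{s+1,a}}{\widetilde p_{r,a}}+\ln\frac{c_{s+1,a}}{c_{r,a}}\Big)+\sum_a\frac{\widetilde p_{r,a}-\widetilde p_{s+1,a}}{\eta_a}.$$

By (a), each logarithm is at most $\ln(1/\widetilde p_{r,a})$. The last sum telescopes over the intervals to at most $\sum_a\widetilde p_{1,a}/\eta_a$.

It remains to bound $\langle\tau_t,\widetilde p_{t+1}\rangle$ from below. We have $\widetilde p_{t+1,a}=c_{t+1,a}$ when the envelope rises, and $\widetilde p_{t+1,a}=c_{t+1,a}/(1+\kappa)$ when it falls. Since $c'\ln(c'/c)\ge c'-c$, in all cases

$$\eta_a\tau_{t,a}\widetilde p_{t+1,a}\ge\frac{c_{t+1,a}-c_{t,a}}{1+\kappa}+\frac\kappa{1+\kappa}\delta_{t,a}.$$

The sum over $t$ is at least $-\widetilde p_{1,a}+\frac\kappa2\sum_t\delta_{t,a}$. Substituting these bounds into the sum of (7) proves (b). ∎

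**Proof of Theorem 2.** *Step 1: the joint step.* Since $4^K\le16T$, the initial weights lie in $\mathcal D$. Also $1/\eta_a\le64\sqrt T$ for all $a$, and $\sum_a\widetilde p_{1,a}/\eta_a\le24$.

In the variables $(p,p_\star\xi)$ and $(q,q_\star\zeta)$, the function in line 1 is continuous and convex-concave on compact convex sets. It therefore has a saddle point. Because $p_{t,\star}>0$, the action $\xi_t$ minimizes $\xi^\top H_ty_t$. The vector $p_t$ satisfies (4a), where an expert recommending $u$ has hint $u^\top H_ty_t$. The column player is symmetric, so Lemma 1 applies to both. We mark the column player's quantities by a prime.

*Step 2: regret against experts.* Let $a_t$ be a sequence of row experts equal to $a_I$ on each $I\in\mathcal I$. Apply Lemma 1(b) with $w_t=(1-\alpha|\mathcal A|)e_{a_t}+\alpha\mathbf 1$. This vector moves mass at most $1/(32T^2)$ away from $a_t$. The total loss and total fee therefore change by $O(1)$, and $\sum_aw_{I,a}/\eta_a\le2/\eta_{a_I}$. Hence

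$$\sum_t\big(\langle\ell_t,p_t\rangle-\ell_{t,a_t}\big)\le O(1)+\sum_{I\in\mathcal I}\Big(\frac{4\ln(1/\alpha)}{\eta_{a_I}}+\sum_{t\in I}b_{t,a_I}\Big)+E-F.\tag{8}$$

The same bound holds for the column player, and $\ln(1/\alpha)=O(\log(NT))$.

*Step 3: the payments cover the errors.* We claim that

$$E+E'\le F+F'+O(1).\tag{9}$$

If the row expert $a$ recommends $u$ and the column expert $a'$ recommends $v$, write $\Delta_t(a,a')=u^\top(A_t-H_t)v$. By Jensen's inequality,

$$E+E'\le4\sum_{a,a'}\max(\eta_a,\eta_{a'})\sum_tp_{t,a}\,q_{t,a'}\,\Delta_t(a,a')^2.\tag{10}$$

Consider first the pairs with $a=\star$. Lemma 1(a) and $\rho_t\le2$ give $p_{t,\star}\le e^{6/16}\widetilde p_{t+1,\star}\le2\widetilde p_{t+1,\star}$. In round $t$ these pairs therefore contribute at most

$$\tfrac14p_{t,\star}\rho_t^2\le\rho_t\,\widetilde p_{t+1,\star},$$

which is the fee term of $\star$ in $F$. The pairs with $a'=\star$ are covered by $F'$ in the same way.

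Now take two ordinary experts, and let $\gamma_k$ be the larger of their rates. Lemma 1(a) gives $p_{t,a}q_{t,a'}\le2c_{t,a}c'_{t,a'}$. Every block $J$ of clock $k$, including an unfinished one, has

$$W_J\le4^k+4\le5\cdot4^k=\frac5{256\gamma_k^2}.$$

So on $J$ this pair contributes at most $\frac1{4\gamma_k}\max_{t\in J}c_{t,a}c'_{t,a'}$ to (10). Bound the maximum by the initial value plus all later increases. With $r=\min J$, the contribution is at most

$$\frac1{4\gamma_k}\Big(c_{r,a}c'_{r,a'}+\sum_{t\in J}\big(\delta_{t,a}c'_{t+1,a'}+c_{t,a}\delta'_{t,a'}\big)\Big).\tag{11}$$

Each envelope has total mass at most $2$, and $1/\gamma_k\le1/\eta_a$. Summed over $a'$, the terms of (11) containing $\delta_{t,a}$ are thus at most $\delta_{t,a}/(2\eta_a)$. This is the corresponding term of $F$. The terms containing $\delta'_{t,a'}$ are covered by $F'$.

Charge the first term of (11) to the expert with the larger rate, breaking ties arbitrarily. For a block of its own clock starting at $r$, a row expert $a$ is charged in total at most

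$$\frac{2c_{r,a}}{4\eta_a}\le\frac{\widetilde p_{r,a}}{\eta_a}.$$

If $r>1$, that clock ticked in round $r-1$, so this is the fee term $b_{r-1,a}\widetilde p_{r,a}$ of $F$. The charges with $r=1$ total at most $24$. Column experts are symmetric. No term of $F$ or $F'$ has been used twice, which proves (9).

*Step 4: choosing the experts.* The Dual-Gap is the sum of the two players' regrets. It is linear in the competitors, so for (5) we may assume that they are a pure pair $(i_I,j_I)$ on each $I$.

Let $k$ be the least nonnegative integer with $4^k>W_I$. Then $k\le K$ and $1/\gamma_k\le32\sqrt{1+W_I}$. Clock $k$ ticks at most once in $I$, since two ticks would enclose a block $J\subset I$ with $W_J\ge4^k>W_I$. Use the experts $(i_I,k)$ and $(j_I,k)$ on $I$. Each pays at most $1/\gamma_k$ in fees there. Adding the two copies of (8) and using (9) proves (5).

For an arbitrary competitor sequence, draw pure actions $i_t\sim u_t$ and $j_t\sim v_t$, coupling consecutive rounds maximally. The number $S$ of maximal intervals on which $(i_t,j_t)$ is constant has $\mathbb ES\le1+P_T/2$. By Cauchy–Schwarz,

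$$\sum_I\sqrt{1+W_I}\le\min\Big\{S\sqrt{1+W_T},\ S+\sqrt{S\textstyle\sum_t\rho_t^2}\Big\}.$$

The right side is concave and increasing in $S$. Taking expectations in (5) gives the first two terms of (6).

For the third term, use $\star$ in all rounds. Since $\xi_t$ is a best response under $H_t$, we have $\xi_t^\top A_ty_t\le u_t^\top A_ty_t+2\rho_t$, and likewise for $\zeta_t$. Then (8) and (9) give $\text{Dual-Gap}\le O(\log(NT))+6\sum_t\rho_t$. ∎

**Proof of Corollary 3.** By John's theorem, there are coordinates on the affine hull of $X$ in which $\mathbb B\subset X\subset d\,\mathbb B$, where $\mathbb B$ is the Euclidean unit ball. Let $X_0\subset X$ be a $1/T$-net of $X$ with at most $(3dT)^d$ points.

For $u\in X$, some $u'\in X_0$ lies within $1/T$ of $(1-1/T)u$. Thus $u'=(1-1/T)u+x/T$ for some $x\in\mathbb B\subset X$. Convexity gives $f_t(u',y)\le f_t(u,y)+2/T$ for all $t$ and $y$. Define $Y_0$ in the same way. Replacing the competitors by net points lowers the Dual-Gap by at most $4$.

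Run Algorithm 1 on the restrictions of $f_t$ and $h_t$ to $X_0\times Y_0$, and play the means of the two mixed strategies. By Jensen's inequality, the Dual-Gap against net points is at most that of the matrix game. Now apply (5). ∎

**Proof of Theorem 4.** (a) In one round, $\theta_kE$ grows by at most $8\theta_k^2\le\Lambda$. Hence $\theta_kE\le2\Lambda$ throughout phase $k$. By Lemma 1(b), the regret $R_k$ within that phase satisfies

$$\theta_kR_k\le2\Lambda+\theta_kE-\theta_k(F+M)\le4\Lambda-\theta_k(F+M).$$

Put $r_k=4\Lambda/\theta_k$, so that $R_k\le r_k$ always. Call a completed phase an *error phase* if $\theta_kE\ge\Lambda$, and a *movement phase* otherwise. A movement phase has $R_k\le-2r_k=-r_{k+1}$.

Let $k_0$ be the index following the last error phase, or $0$ if there is none. The phases before $k_0$ contribute at most $\sum_{k<k_0}r_k\le r_{k_0}$. From $k_0$ on, every phase except possibly the last is a movement phase, and each movement phase cancels the bound for its successor. These phases therefore also contribute at most $r_{k_0}$.

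If $k_0=0$, the regret is at most $2r_0=32n\Lambda$. Otherwise $\Lambda\le2\theta_{k_0-1}^2V$, and the regret is at most $2r_{k_0}\le16\sqrt{2\Lambda V}$.

Next we count phases. An error phase has $\Lambda\le8\theta_k^2T$, and a movement phase has $-2T\le R_k\le-8\Lambda/\theta_k$. Either inequality implies $2^k\le T$. So there are $O(\log T)$ phases.

Before the last round of a phase, $\theta_k(F+M)<12\Lambda$. Over those rounds, $\sum_t\|\delta_t\|_1\le24n\Lambda$. Within a phase, Pinsker's inequality gives

$$\|p_{t+1}-p_t\|_1^2\le4\theta_k\big[B(p_{t+1},\widetilde p_{t+1})+B(\widetilde p_{t+1},p_t)\big].$$

Hence the squared steps between those rounds sum to at most $96\Lambda$. The last round and the restart add $O(1)$ to each of the two sums. Writing $c_t$ for the envelope in force in round $t$, we obtain, on every loss sequence,

$$\sum_{t<T}\|(c_{t+1}-c_t)_+\|_1=O(n\Lambda\log T),\qquad\sum_{t<T}\|p_{t+1}-p_t\|_1^2=O(\Lambda\log T).\tag{12}$$

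Lemma 1(a) gives $p_t\le e^{1/(2n)}c_t$. The footprint bound follows from the first estimate.

(b) Let $\mu_t=\bigotimes_jp_t^j$ and $C_t=\bigotimes_jc_t^j$. Then $\mu_t\le\sqrt e\,C_t$, and each factor of $C_t$ has mass at most $1+1/n$. Changing one factor at a time gives

$$\|(C_{t+1}-C_t)_+\|_1\le e\sum_j\|(c^j_{t+1}-c^j_t)_+\|_1.$$

Since $C_1$ has mass $1$, (12) yields $\operatorname{Foot}(\mu)=O(n^2\Lambda\log T)$.

For $t\ge2$, the vector $\ell_t^i-\ell_{t-1}^i$ differs from $(A_t^i-A_{t-1}^i)(\cdot,p_t^{-i})$ by at most $\sum_j\|p^j_t-p^j_{t-1}\|_1$ in each coordinate. By Jensen and Cauchy–Schwarz,

$$\langle p_t^i,(\ell_t^i-\ell_{t-1}^i)^2\rangle\le2\langle\mu_t,(A_t^i-A_{t-1}^i)^2\rangle+2n\sum_j\|p_t^j-p_{t-1}^j\|_1^2.$$

Summing with (2) and (12) gives $V=O\big(n^2\Lambda(1+W^i_T)\log T\big)$ for player $i$. Part (a) completes the proof. ∎

**Proof of Theorem 5.** Let $L=32d^2W$ and $\epsilon=1/(8d)$. There are $S$ epochs. Each has stages $k=d+1,\dots,2d$ of $L$ rounds. In any remaining rounds, payoffs and predictors are zero.

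Each epoch has a vertex $z\in\{0,1\}^{2d}$. Its first $d$ bits are a fixed label, different for different epochs. Each round has an independent uniform sign $\sigma_t$. At the end of stage $k$, set $z_k=1$ if the signs of that stage have positive sum, and $z_k=0$ otherwise.

During stage $k$, let $D(x)=\sum_{j<k}|x_j-z_j|$, which is affine on the cube. Define

$$\phi_0(x)=(1-x_k-D(x))_+,\qquad\phi_1(x)=(x_k-D(x))_+,\qquad g=\phi_0+\phi_1+3D,$$

$$h_t(x,y)=\epsilon\big(g(x)-g(y)\big),\qquad f_t(x,y)=h_t(x,y)+\epsilon\sigma_t\big(\phi_0(x)\phi_1(y)-\phi_1(x)\phi_0(y)\big).$$

*The functions are admissible.* The functions $\phi_0,\phi_1$ are convex and nonnegative, with $\phi_0+\phi_1\le(1-D)_+\le1$. Hence $|f_t|,|h_t|\le\epsilon(2+6d)\le1$. Also

$$f_t(x,y)/\epsilon=\big(1+\sigma_t\phi_1(y)\big)\phi_0(x)+\big(1-\sigma_t\phi_0(y)\big)\phi_1(x)+3D(x)-g(y)\tag{13}$$

is convex in $x$. Since $f_t(x,y)=-f_t(y,x)$, it is concave in $y$. The predictor is convex-concave and depends only on earlier stages.

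*The pointwise variation is at most $W$.* Put $\omega_k(x)=(1-\sum_{j<k}|x_j-z_j|)_+$. In stage $k$ we have $\phi_{z_k}=\omega_{k+1}$ and $\phi_0+\phi_1\le\omega_k$. Thus $\phi_{1-z_k}\le\omega_k-\omega_{k+1}$. Each of the two products in $f_t-h_t$ lies in $[0,1]$ and has a factor $\phi_{1-z_k}$. Therefore

$$(f_t-h_t)^2(x,y)\le\epsilon^2\big[(\omega_k-\omega_{k+1})(x)+(\omega_k-\omega_{k+1})(y)\big].$$

An epoch contributes at most $L\epsilon^2(\omega_{d+1}(x)+\omega_{d+1}(y))$. Now $\omega_{d+1}(x)\le\prod_{j\le d}(1-|x_j-z_j|)$, and these products sum to $1$ over all labels. So $W_T\le2L\epsilon^2=W$.

*The gap is large.* In each epoch take $u_t=v_t=z$. Then $g(z)=1$, $\phi_{z_k}(z)=1$ and $\phi_{1-z_k}(z)=0$. Dropping the positive parts of $\phi_0(x)$ and $\phi_1(x)$ in (13) gives

$$f_t(x,z)/\epsilon\ge\begin{cases}\sigma_t(1-x_k)+(1-\sigma_t)D(x),&z_k=1,\\-\sigma_tx_k+(1+\sigma_t)D(x),&z_k=0.\end{cases}$$

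In both cases $f_t(x,z)\ge\epsilon\sigma_t(z_k-x_k)$. By skew-symmetry, round $t$ adds at least $\epsilon\sigma_t(2z_k-x_{t,k}-y_{t,k})$ to the Dual-Gap. The strategies $x_t,y_t$ are independent of $\sigma_t$, so

$$\mathbb E\,\text{Dual-Gap}\ge2\epsilon Sd\;\mathbb E(\sigma_1+\dots+\sigma_L)_+\ge\epsilon Sd\sqrt{L/2}=\tfrac12Sd\sqrt W.$$

Some sign sequence attains this bound. For matrix games, restrict $f_t$ and $h_t$ to the vertices, and average $f_t(x,z)\ge\epsilon\sigma_t(z_k-x_k)$ over each player's mixed strategy. ∎

**Proof of Theorem 6.** We first force player 2 to have a large footprint, by repeating a halving argument familiar from online load balancing (Azar, Naor and Rom, 1995).

Let $G=\lfloor\frac18\log_9T\rfloor$ and $L_g=9^g\lceil\sqrt T\rceil$. The actions of player 2 are the leaves of $G$ complete binary trees of depth $d$. Epoch $g\in1{:}G$ has $d$ stages of $L_g$ rounds. The total length is at most $\frac94T^{7/8}\le T$, and all later losses are zero.

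In each stage of epoch $g$, one node of tree $g$ is *active*, starting with the root. Player 2 has loss $-1$ on the leaves below it and $0$ elsewhere, whatever player 1 does. At the end of the stage, the child that received more total probability during the stage is *dropped*, with ties broken arbitrarily. The other child becomes active.

Every entry changes at most twice, and the dropped sets of leaves are disjoint. Since player 2 is uncoupled, its strategies $y_t$ are now determined, independently of player 1's payoffs.

The leaf that survives epoch $g$ has loss $-1$ throughout that epoch. Earlier epochs have total length at most $dL_g/8$. So at the end of epoch $g$, the regret against this leaf is at least

$$\sum_{t\in\text{epoch }g}\big(1-y_t(\text{active set})\big)-dL_g/8.$$

If this ever exceeds $dL_g/8\ge d\sqrt T$, set all later losses of player 2 and all losses of player 1 to zero, and the theorem follows.

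Otherwise, in every epoch at least $d/2$ stages give the active set average probability at least $1/2$. In such a stage the dropped set $J$ has average probability at least $1/4$. Thus $y_t(J)\ge1/8$ in at least $L_g/7\ge W$ of its rounds. Mark $W$ of these rounds. In total, at least $dGW/2$ rounds are marked.

Player 1 has actions $i\in\{0,1\}^d$. Assign $L=\lfloor GW/2\rfloor$ marked rounds to each coordinate $k$. In a round assigned to $k$, with dropped set $J$ and an independent uniform sign $\sigma_t$, let

$$A_t^1(i,j)=\frac{\sigma_t\,i_k\,\mathbf 1\{j\in J\}}{8\,y_t(J)}\in[-1,1].$$

In all other rounds let $A^1_t=0$. Each entry is nonzero in at most $W$ rounds, so $W^1_T\le4W$. In an assigned round, action $i$ has loss $\sigma_ti_k/8$. Player 1's expected total loss is zero, so its expected regret is

$$\frac d{16}\,\mathbb E|\sigma_1+\dots+\sigma_L|=\Omega(d\sqrt{W\log T}).$$

Some sign sequence attains this bound. ∎

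**Proof of Theorem 7.** Use $G=\lfloor T^{2/3}\rfloor$ phases of $L=\lfloor T^{1/3}\rfloor$ rounds, followed by zero matrices. In phase $k$, column $k$ has both entries $1/2$ and the other columns are zero, with one exception. In the first round of the phase with $y_{t,k}\ge1/2$, if there is one, set

$$A_t(i,k)=\tfrac12\big(1+(-1)^i\sigma_k\big),\qquad i\in\{1,2\},$$

where $\sigma_k$ is an independent uniform sign. Put $a_k=y_{t,k}/2$ for that round, and $a_k=0$ if there is none. Every entry changes at most four times, and $a_k$ is determined by $\sigma_1,\dots,\sigma_{k-1}$.

Assume $R\le L/8$, since otherwise we are done. Compare player 2 with the sequence that plays column $k$ in phase $k$. Its regret is nonnegative in every round, and at least $L/4$ over a phase with $a_k=0$. The total is at most $RG\le LG/8$. So for every sign sequence, at least $G/2$ phases have $a_k\ge1/4$.

Let $Z=\sum_ka_k\sigma_k$. Then $\mathbb EZ^2\ge G/32$. Since $a_k\le1/2$, step $k$ increases the fourth moment by at most $(6(k-1)+1)/16$. Hence $\mathbb EZ^4\le3G^2/16$.

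Player 1's regret against the better fixed row is $|Z|$ plus a term of mean zero. By Hölder's inequality,

$$R\ge\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}=\Omega(\sqrt G)=\Omega(T^{1/3}).\qquad∎$$

## 5 Conclusion and Discussion

A time-varying game can be learned at a fast rate whenever each payoff entry is individually predictable, even if some entry is mispredicted in every round. In this respect OCCO inherits the guarantee of OCO. It differs in two ways: the dimension enters as $d$ instead of $\sqrt d$, and the guarantee against moving competitors holds only for the sum of the two regrets.

Several questions remain open. Algorithm 1 assumes that a saddle point problem with $O(N\log T)$ variables is solved exactly in each round. Corollary 3 runs it on a net of size exponential in $d$, and we do not know an efficient algorithm with that guarantee. The corollary also counts competitor switches, so the optimal dependence on Euclidean path length is still undetermined. Finally, we do not know whether the factor $n$ in Theorem 4 is necessary.
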